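\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cX}{\mathcal X}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\osc}{\operatorname{osc}}

\title{Shallow Neural Networks for Portfolio Optimization\\ with Leverage Constraints: Convergence Rates,\\ and a Sharp Exponent for Convex Benchmark Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by the success of small networks in benchmark outperformance problems, we study how many nodes the leverage-feasible neural network (LFNN) of Ni, Li and Forsyth needs. Their approximation theorem assumes continuity of the optimal control and gives no rate. We consider a fixed finite rebalancing schedule, a fixed-mix benchmark, independent returns of jump-diffusion or bounded semialgebraic type with more than two moments, and a class of costs that includes quadratic tracking difference and shortfall. With no assumption on the optimal control, one hidden layer of $n$ sigmoid nodes attains mean regret $O((\log n)^a/n)$ on compact sets, where $a$ depends on the problem. For nondegenerate quadratic tracking with a convex feasible set and no possibility of insolvency, the same rate holds for the uniform error in the optimal control, on compact sets away from zero wealth. Conversely, in a three-asset problem of this kind, every one-hidden-layer LFNN with output weights at most $B$ has uniform error at least $c/(n\log^5(nB))$. The exponent $1$ is therefore sharp for networks with quasi-polynomial weights.
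\end{abstract}

\section{Introduction}
Pension funds and sovereign wealth funds are judged against passive benchmarks, and their mandates limit borrowing. Once this limit and discrete rebalancing are imposed, the allocation problem rarely has a closed-form solution. A common remedy is to represent the control by a neural network \citep{HE,LF}. \citet{NLF} introduce the leverage-feasible neural network (LFNN), whose output always satisfies the constraints, and report good results with a single hidden layer. Their main theorem states that some LFNN is uniformly close to the optimal control, provided that the state space is compact and the optimal control factors through a continuous map.

That theorem leaves a practical question open: how fast does the error of a one-hidden-layer LFNN decrease with the number $n$ of nodes? We seek an answer whose hypotheses concern the market and the objective, since the optimal control is unknown.

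Much of the related theory is qualitative. \citet{SFL} prove convergence under a continuity assumption, and \citet{NLF2} prove an approximation theorem for a related leverage-constrained architecture. \citet{CD} allow discontinuities that the optimal state almost surely avoids. \citet{BCSW} treat measurable controls, but obtain no rate in the network size. The closest quantitative result that we know is due to \citet{HFG}. They obtain the rate $n^{-1/2}$ for shallow random-feature policies on a bounded domain, assuming a Fourier condition that forces the target policy to be Lipschitz. The classical rate for a general Lipschitz function of two variables is also $n^{-1/2}$ \citep{Mh}. For the corresponding Sobolev class, the rate $n^{-1}$ is available when every node may use its own arbitrary activation function \citep{Ma}.

In Section~\ref{sec:main}, we obtain the rate $n^{-1}$, up to logarithms, with the fixed sigmoid activation. We show that dynamic programming preserves accurate approximability by semialgebraic functions of polylogarithmic complexity. Consequently, each Radon projection of a suitable near-optimal control costs only polylogarithmically many sigmoids. The first step builds on the analytic parametrizations of \citet{Yo} and \citet{BN}. The second uses filtered backprojection \citep{LS}, which was applied to networks by \citet{CaD}. Tame geometry is also used by \citet{KP}, for deep ReLU classifiers. In Section~\ref{sec:case}, we show that the exponent cannot be improved. Radon transforms of piecewise linear functions were used by \citet{OWSS} to expose a different limitation of shallow networks.

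The paper makes four contributions.
\begin{enumerate}[label=(\roman*)]
\item Under Assumptions~\ref{as:market} and~\ref{as:obj}, which allow nonconvex constraints and insolvency, we prove a pointwise error bound at spatial resolution $(\log n)^a/n$, and a mean regret bound of the same order, on compact sets (Theorem~\ref{th:general}). We also obtain a slower rate for the objective value on the unbounded state space (Corollary~\ref{co:gap}).
\item In the convex, solvent and nondegenerate case (Assumption~\ref{as:convex}), we prove that the optimal control is unique and locally Lipschitz at positive wealth. The uniform error on compact sets away from zero wealth is $O((\log n)^a/n)$ (Theorem~\ref{th:uniform}).
\item We prove a lower bound that matches (ii) up to logarithms, for one-hidden-layer networks with quasi-polynomial output weights (Theorem~\ref{th:lower} and Corollary~\ref{co:sharp}).
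\item On a compact state space, we show that continuity of the control on the solvent region is necessary and sufficient for uniform approximation. It can fail in a lognormal market with two shortable assets (Remark~\ref{re:qual} and Section~\ref{sec:jump}).
\end{enumerate}

\section{Benchmark outperformance with bounded leverage}\label{sec:main}

\subsection{Mathematical formulation}
We use the discrete rebalancing model of \citet{NLF}. Fix dates $0=t_0<\dots<t_N=T$, deterministic cash injections $c_j$, and benchmark weights $\hat p\in\R^{N_a}$ that sum to one. Let $Y_j\in\R^{N_a}$ be the gross returns over $(t_{j-1},t_j]$. Active and benchmark wealth start at $w_0>0$ and follow
\[
W_{j+1}=W_j\,p_j\cdot Y_{j+1}+c_{j+1},\qquad \hat W_{j+1}=\hat W_j\,\hat p\cdot Y_{j+1}+c_{j+1},
\]
where the allocation $p_j$ may depend on $Y_1,\dots,Y_j$. Write $X_j=(W_j,\hat W_j)$, $x=(w,\hat w)$ and $\cX_R=[-R,R]^2$. Positive constants $C,c$ may change from line to line and never depend on $n$.

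A set is \emph{semialgebraic} if it is a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is.

\begin{assumption}\label{as:market}
(Market) The vectors $Y_1,\dots,Y_N$ are independent, and $\E|Y_j|^q<\infty$ for some $q>2$. Each $Y_j$ is of one of two types.
\begin{enumerate}[label=(\alph*)]
\item Its componentwise logarithm is $G+J$, where $G$ is a nondegenerate Gaussian vector and $J$ is independent of $G$.
\item It is the image of a uniform variable on a cube under a bounded semialgebraic map.
\end{enumerate}
\end{assumption}

\begin{remark}
(Remark on Assumption~\ref{as:market}) Type (a) covers jump-diffusions with nondegenerate Brownian part and any jump law that has the required moment. Type (b) covers all finite distributions, and hence the i.i.d.\ bootstrap. The block bootstrap is serially dependent and is not covered.
\end{remark}

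\subsection{Leverage constraints}
The first $N_l$ assets are long-only and the others are shortable, with $1\le N_l<N_a$. Let $l(p)=\sum_{i\le N_l}p_i$ and $p_{\max}\ge1$. The feasible set $\cZ$ consists of all $p$ such that
\[
\sum_ip_i=1,\qquad p_1,\dots,p_{N_l}\ge0,\qquad l(p)\le p_{\max},
\]
and the shortable weights are either all nonnegative or all nonpositive. This set is compact, but need not be convex. A solvent manager chooses $p_j\in\cZ$. If $W_j<0$, the allocation is the basis vector $e_{N_l+1}\in\cZ$. Thus $X_{j+1}=\Gamma_j(X_j,p_j,Y_{j+1})$, where
\[
\Gamma_j(x,p,y)=\big(\max(w,0)\,p\cdot y+\min(w,0)\,y_{N_l+1}+c_{j+1},\ \hat w\,\hat p\cdot y+c_{j+1}\big).
\]

\subsection{Investment objective and optimal control}
\begin{assumption}\label{as:obj}
(Objective) The manager minimizes $\mathcal J=\E\sum_{j=0}^N\ell_j(X_j)$. Each $\ell_j$ is semialgebraic and satisfies $|\ell_j(x)-\ell_j(x')|\le C(1+|x|+|x'|)|x-x'|$.
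\end{assumption}

This includes the cumulative tracking difference (CD), with $\ell_j=(w-e^{\beta t_j}\hat w)^2$. It also includes the cumulative shortfall (CS), with $\ell_j=\min(w-e^{\beta t_j}\hat w,0)^2$ and an optional linear term at $T$.

Set $U_N=\ell_N$ and, for $j<N$,
\[
Q_j(x,p)=\E\,U_{j+1}(\Gamma_j(x,p,Y_{j+1})),\qquad V_j(x)=\min_{p\in\cZ}Q_j(x,p),\qquad U_j=\ell_j+V_j.
\]
The \emph{regret} of an allocation is $\rho_j(x,p)=Q_j(x,p)-V_j(x)$. By backward induction, $U_j$ satisfies the same kind of Lipschitz bound as $\ell_j$, and for $p,p'\in\cZ$,
\begin{equation}\label{eq:lip}
|\rho_j(x,p)-\rho_j(x',p')|\le C(1+|x|+|x'|)|x-x'|+C(1+|x|^2)|p-p'|.
\end{equation}
By independence, $\E|X_j|^q\le C$ for all strategies, and telescoping gives
\begin{equation}\label{eq:tel}
\mathcal J=U_0(X_0)+\sum_{j<N}\E\,\rho_j(X_j,p_j).
\end{equation}
Hence the optimal value is $\mathcal J^*=U_0(X_0)$. An \emph{optimal control} is a family of Borel minimizers $p_j^*(x)$ of $Q_j(x,\cdot)$, equal to $e_{N_l+1}$ for $w<0$. One exists by continuity and compactness.

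\begin{assumption}\label{as:convex}
(Convex case)
\begin{enumerate}[label=(\roman*)]
\item Either $p_{\max}=1$ or there is only one shortable asset. Moreover, $c_j\ge0$ and $p\cdot Y_j\ge0$ almost surely, for all $j$ and $p\in\cZ$.
\item Either the objective is CD, and $\E(v\cdot Y_j)^2>0$ for all $j$ and all $v\ne0$ with $\sum_iv_i=0$; or the objective is CS, $\beta>0$, all $c_j>0$, and all $Y_j$ are of type (a).
\end{enumerate}
\end{assumption}

\begin{remark}
(Remark on Assumption~\ref{as:convex}) Part (i) makes $\cZ$ convex and excludes insolvency. It permits leverage when one-period returns lie in a sufficiently narrow range. For returns of type (a), it requires $p_{\max}=1$. Theorem~\ref{th:general} and Corollary~\ref{co:gap} do not use this assumption.
\end{remark}

\begin{proposition}\label{pr:lip}
(Regularity of optimal control) Let Assumptions~\ref{as:market}--\ref{as:convex} hold and fix $R\ge1$. Then $p_j^*(x)$ is unique for $w>0$. There are $\lambda,C>0$ such that, for $p\in\cZ$ and $x,x'\in\cX_R$ with $w,w'>0$,
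\[
\rho_j(x,p)\ge\lambda w^2|p-p_j^*(x)|^2,\qquad w\,|p_j^*(x)-p_j^*(x')|\le C|x-x'|.
\]
\end{proposition}
\begin{proof}Deferred to Appendix~\ref{ap:lip}.\end{proof}

\subsection{The shallow LFNN}
Let $\sigma(z)=1/(1+e^{-z})$. A \emph{shallow network} with $n$ nodes is a linear combination, with scalar or vector coefficients, of $n$ sigmoids of affine functions of the input. These coefficients are the \emph{output weights}. Following \citet{NLF}, define $\psi:\R^{N_a+1}\to\cZ$ by
\[
\psi(o)=\big(l\cdot\mathrm{Softmax}(o_1,\dots,o_{N_l}),\ (1-l)\cdot\mathrm{Softmax}(o_{N_l+1},\dots,o_{N_a})\big),\qquad l=p_{\max}\sigma(o_{N_a+1}).
\]
A \emph{shallow LFNN} is a control $f(t,x;\theta)$ that equals $\psi(o(t,x;\theta))$ for $w\ge0$ and $e_{N_l+1}$ for $w<0$. Here $o$ is one shallow network in $(t,w,\hat w)$, with parameters $\theta$.

For $\eta\in(0,1)$ and $p\in\cZ$, put
\[
\Lambda_\eta(p)=\Big(\log(|p_1|+\eta),\dots,\log(|p_{N_a}|+\eta),\ \log\frac{l(p)+\eta}{p_{\max}-l(p)+\eta}\Big).
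\]

\begin{lemma}\label{le:logit}
(Averaging before activation) Let $p\in\cZ$, and let $S\subset\cZ$ lie within distance $d$ of $p$. If $o$ is within $d'$ of the convex hull of $\Lambda_\eta(S)$, then $|\psi(o)-p|\le C(d+d'+\eta)$, where $C$ depends only on $N_a$ and $p_{\max}$.
\end{lemma}
\begin{proof}
Since $\psi$ is Lipschitz, we may take $o$ in the convex hull. Each coordinate of $o$ then lies between two values of that coordinate on $\Lambda_\eta(S)$. By monotonicity,
\[
e^{o_i}=|p_i|+O(d+\eta),\qquad p_{\max}\sigma(o_{N_a+1})=l(p)+O(d+\eta).
\]
Consider either group of assets. Its weights in $p$ have a common sign $\epsilon\in\{-1,1\}$. Let $s$ be its total weight in $\psi(o)$, and let $\Sigma$ be the sum of $e^{o_i}$ over the group. Then $s-\epsilon\Sigma=O(d+\eta)$. For $i$ in the group,
\[
\psi_i(o)=\epsilon e^{o_i}+(s-\epsilon\Sigma)\,e^{o_i}/\Sigma=p_i+O(d+\eta).\qedhere
\]
\end{proof}

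\begin{remark}\label{re:qual}
(Remark on Lemma~\ref{le:logit}) Let a feasible control $p(t,x)$ be continuous on the solvent part of a compact state space. Then $\Lambda_\eta\circ p$ is continuous there, so it is uniformly within $\eta$ of a shallow network \citep{Ho}. The lemma gives an LFNN within $C\eta$ of $p$. Conversely, a uniform limit of LFNNs is continuous on the solvent part. This recovers the theorem of \citet{NLF}, in any market, without a continuous factorization.
\end{remark}

\subsection{Convergence rates for the LFNN approach}
We measure the local variation of nearly optimal allocations by
\[
\Omega_j(x;r,\eta)=\operatorname{diam}\{p\in\cZ:\ \rho_j(x',p)\le\eta\text{ for some }x'\text{ with }|x'-x|\le r\}.
\]
Let $\eta_n=\exp(-(\log n)^2)$, which decays faster than every power of $n$.

\begin{theorem}\label{th:general}
(Approximation without continuity) Let Assumptions~\ref{as:market} and~\ref{as:obj} hold and fix $R\ge1$. There are constants $a,C$ with the following property. For every sufficiently large $n$, there is a shallow LFNN with at most $n$ nodes and all parameters bounded by $\exp((\log n)^a)$ such that, with $r_n=(\log n)^a/n$ and for all $j<N$:
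\begin{enumerate}[label=(\roman*)]
\item for every optimal control and every $x\in\cX_R$,
\[
|f(t_j,x;\theta)-p_j^*(x)|\le C\,\Omega_j(x;r_n,\eta_n)+C\eta_n;
\]
\item $\displaystyle\int_{\cX_R}\rho_j\big(x,f(t_j,x;\theta)\big)\,dx\le Cr_n$.
\end{enumerate}
\end{theorem}
\begin{proof}Deferred to Appendix~\ref{ap:general}.\end{proof}

In the convex case, this gives our main result.

\begin{theorem}\label{th:uniform}
(Uniform rate for optimal control) Under Assumptions~\ref{as:market}--\ref{as:convex}, the LFNN of Theorem~\ref{th:general} satisfies
\[
\max_{j<N}\ \sup_{x\in\cX_R}\ |w|\,\big|f(t_j,x;\theta)-p_j^*(x)\big|\le C\,\frac{(\log n)^a}{n}.
\]
\end{theorem}
\begin{proof}
The error vanishes for $w<0$. For $0\le w\le2r_n$, the claim follows because $\cZ$ is bounded. If $w>2r_n$ and $|x'-x|\le r_n$, then $w'\ge w/2$. Proposition~\ref{pr:lip}, applied on $\cX_{R+1}$, gives $w\,\Omega_j(x;r_n,\eta_n)\le C(r_n+\sqrt{\eta_n})$. Now use Theorem~\ref{th:general}(i).
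\end{proof}

The factor $|w|$ converts fractions into amounts invested. Some such factor is needed, because every allocation is optimal at $w=0$.

We next bound the loss in the objective itself. The wealth process is not assumed to be bounded or to have a density.

\begin{corollary}\label{co:gap}
(Objective value) Under Assumptions~\ref{as:market} and~\ref{as:obj}, there is $a$ such that, for all sufficiently large $n$, the infimum over shallow LFNNs with at most $n$ nodes satisfies
\[
0\le\inf_\theta\mathcal J(\theta)-\mathcal J^*\le(\log n)^a\,n^{-(q-2)/(2q-3)}.
\]
\end{corollary}
\begin{proof}Deferred to Appendix~\ref{ap:gap}.\end{proof}

\section{A case study on sharpness: 3-asset scenarios}\label{sec:case}

\subsection{Setup}\label{sec:setup}
Take $N_a=3$ and the CD objective, and consider the last rebalancing date $t_{N-1}$. Write $Y_N=(Y^1,Y^2,Y^3)$ and $g=e^{\beta T}$. The optimal control at this date depends on the returns only through their first two moments.

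We will need markets with prescribed moments. Choose a reference asset $k$, and let $Z\in\R^2$ be the returns of the other two assets in excess of $Y^k$. Given $\mathbf a,\mathbf b\in\R^2$ and a small $\varsigma>0$, we prescribe
\begin{equation}\label{eq:mom}
\E Y^k=1,\qquad \E ZZ^\top=\varsigma I,\qquad \E[ZY^k]=\varsigma\mathbf a,\qquad \E Z=\varsigma\mathbf b.
\end{equation}
Set $\operatorname{Var}Y^k=\varsigma(1+|\mathbf a-\mathbf b|^2)$. By a Schur complement, the implied covariance matrix of $Y_N$ is $\Sigma=\varsigma\Sigma_0+O(\varsigma^2)$ with $\Sigma_0$ positive definite. The implied means are $\mu_i=1+O(\varsigma)$.

For small $\varsigma$, the matrix with entries $\log(1+\Sigma_{ii'}/(\mu_i\mu_{i'}))$ is therefore positive definite. Hence a nondegenerate lognormal vector has these moments. An affine image of the uniform law on a cube also has them, and it is supported within $O(\sqrt\varsigma)$ of $(1,1,1)$.

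\subsection{Two long-only assets: a matching lower bound}
Let $N_l=2$ and $Z=(Y^1-Y^3,Y^2-Y^3)$. Define the matrix $M=\E ZZ^\top$ and the affine map
\[
\xi(x)=\E\big[Z\big(g(\hat w\,\hat p\cdot Y_N+c_N)-wY^3-c_N\big)\big].
\]

\begin{theorem}\label{th:lower}
(Lower bound) Suppose that $M$ is positive definite with $M_{12}\ge0$. Suppose also that $\xi$ is invertible and vanishes at a state $x^\circ$ with positive active wealth. For each neighbourhood $\mathcal N$ of $x^\circ$, there is $c>0$ such that every shallow LFNN with $n\ge1$ nodes and output weights bounded by $B\ge2$ satisfies
\[
\sup_{x\in\mathcal N}\big|f(t_{N-1},x;\theta)-p^*_{N-1}(x)\big|\ge\frac{c}{n\log^5(nB)}.
\]
The inner weights and biases are unrestricted.
\end{theorem}
\begin{proof}Deferred to Appendix~\ref{ap:lower}.\end{proof}

Near $x^\circ$, the optimal long exposure vanishes on a convex wedge and grows linearly outside it. The input of the output sigmoid must therefore have a logarithmic singularity with a corner. The proof shows that $n$ ridge functions of moderate size cannot resolve this corner much below the scale $1/n$.

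\begin{corollary}\label{co:sharp}
(Sharp exponent) Fix $N\ge1$, $p_{\max}\ge1$, $\beta>0$, positive cash injections, $\hat p\ne e_3$ and $R\ge1$. There is a market satisfying Assumptions~\ref{as:market} and~\ref{as:convex}, lognormal if $p_{\max}=1$, with the following property. For every sufficiently large fixed $b$, the least error in Theorem~\ref{th:uniform}, over shallow LFNNs with $n$ nodes and parameters bounded by $\exp((\log n)^b)$, is $n^{-1+o(1)}$.
\end{corollary}
\begin{proof}
Let $\hat p'=(\hat p_1,\hat p_2)\ne0$. Under \eqref{eq:mom} with $k=3$,
\[
\xi(x)=\varsigma\big(g\hat w\,\hat p'+(g\hat w-w)\mathbf a+c_N(g-1)\mathbf b\big).
\]
Choose $\mathbf a$ linearly independent of $\hat p'$, so that $\xi$ is invertible. Choose $\mathbf b$ so that $\xi$ vanishes at $(R/2,R/2)$. In every period, use the lognormal law of Section~\ref{sec:setup} if $p_{\max}=1$, and the bounded law otherwise. For small $\varsigma$, insolvency is impossible. Theorems~\ref{th:uniform} and~\ref{th:lower} then both apply.
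\end{proof}

\subsection{Two shortable assets: a discontinuous optimal control}\label{sec:jump}
Now let $N_l=1$, $p_{\max}=1.3$, $\hat p=e_1$, $g=3/2$ and $c_N=1$. Use the lognormal law \eqref{eq:mom} with $k=1$, $\mathbf a=(1,0)$ and $\mathbf b=(0,-2)$. On the diagonal $w=\hat w>0$, up to a term independent of $p$,
\[
Q_{N-1}(x,p)=\varsigma w^2\,\big|(p_2,p_3)-(1/2,-1/w)\big|^2.
\]
The feasible pairs $(p_2,p_3)$ form two triangles,
\[
\{p_2,p_3\ge0,\ p_2+p_3\le1\}\quad\text{and}\quad\{p_2,p_3\le0,\ p_2+p_3\ge-0.3\}.
\]
For $1/w>0.3$, their nearest points to $(1/2,-1/w)$ are $(1/2,0)$ and $(0,-0.3)$. The squared distances are $1/w^2$ and $1/4+(1/w-0.3)^2$, and they cross at $w=30/17$.

At this state, the optimal control jumps from $(1.3,0,-0.3)$ to $(0.5,0.5,0)$. Every LFNN, of any size or depth, has uniform error at least $0.4$ near it. Thus Theorem~\ref{th:uniform} cannot hold in the generality of Theorem~\ref{th:general}.

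\section{Conclusion}
For the convex tracking problems of Assumption~\ref{as:convex}, in the markets of Assumption~\ref{as:market}, a shallow LFNN approximates the optimal amounts invested at the uniform rate $n^{-1+o(1)}$ on compact sets. With quasi-polynomial weights, no better exponent holds for this class. Without convexity, uniform approximation can fail, but the same upper bound holds for the mean regret.

The power of $n$ does not depend on the number of assets or dates. The constants and the logarithmic exponent do, and our proof makes them large. We do not claim that the mean regret and objective rates are sharp. The results concern the existence of networks, and say nothing about whether training finds them.

\appendix
\section{Technical details of semialgebraic approximation}

\subsection{Conventions and standard facts}
A \emph{sign cell} of a finite family of real polynomials is a nonempty set obtained by prescribing the sign ($-$, $0$ or $+$) of each member. A set has \emph{complexity} at most $D$ if it is a union of sign cells of at most $D$ polynomials of degree at most $D$. The complexity of a function is that of its graph. A \emph{spline of size $D$} is a function that equals a polynomial of degree at most $D$ on each sign cell of such a family.

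Throughout, $D,L\ge2$ are integers. The symbol $\poly(D,L)$, or just $\poly$, denotes a quantity bounded by $(D+L)^C$. In this appendix, $C$ depends only on the dimensions. We use the following facts from \citet[Chapters 5, 7 and 14]{BPR}.
\begin{enumerate}[label=(F\arabic*)]
\item In fixed dimension, $D$ polynomials of degree at most $D$ have $\poly(D)$ sign cells.
\item A set defined from sets of complexity at most $D$ by a first-order formula of fixed length has complexity $\poly(D)$, whatever the coefficients.
\item (Thom's lemma) If a family of univariate polynomials is closed under differentiation, its sign cells are points or open intervals.
\end{enumerate}
By (F2), a fixed number of compositions, arithmetic operations, infima and lexicographic selections preserves polynomial complexity. By definition, so does a union of polynomially many sets. By (F1), a sum of polynomially many splines of polynomial size is again such a spline.

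We also use the following consequence of Cauchy's estimate and the Lagrange remainder formula.
\begin{enumerate}[label=(F\arabic*),start=4]
\item Let $F$ be real on an interval of half-length $r$, and holomorphic with $|F|\le A$ on the concentric disc of radius $5r$. Then interpolation at $k$ equally spaced points of the interval has error at most $A2^{-k}$ on it.
\end{enumerate}
The \emph{graded mesh} cuts each interval $[2^i,2^{i+1})$, $i\in\mathbb Z$, into eight equal parts. A part with midpoint $s$ has half-length at most $s/16$. Its disc in (F4) therefore lies in the sector $|\arg z|\le\pi/8$.

\subsection{Interpolation along one variable}
The first lemma is an inequality of the kind studied by \citet{RY}. We give a direct proof.

\begin{lemma}\label{le:growth}
(Growth of algebraic functions) Let $F$ be holomorphic on $|\tau|<3$, with $|F|\le1$ on $(-3,3)$. Suppose that $P(\tau,F(\tau))=0$ for a nonzero polynomial $P$ of degree at most $D$. Then $|F|\le2^{\poly(D)}$ on $|\tau|\le2$.
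\end{lemma}
\begin{proof}
Write $P=\sum_kA_k(\tau)z^k$, omitting zero coefficients. The $A_k$ have at most $2D^2$ zeros in total. Choose $r\in(2,3)$ at distance at least $1/(6D^2)$ from their moduli. Factoring $A_k$ shows that, on the circle $|\tau|=r$,
\[
K^{-1}\le|A_k(\tau)/A_k(r)|\le K,\qquad K=(1+36D^2)^D.
\]
At a point of the circle where $F\ne0$, the terms $A_kF^k$ sum to zero. The largest is thus at most $D$ times the second largest in modulus. Hence $\log|F(\tau)|$ is within $\log(DK^2)$ of one of the numbers $(k-k')^{-1}\log|A_{k'}(r)/A_k(r)|$, $k\ne k'$.

Suppose that $|F|$ has maximum $A>1$ on the circle. Since $|F(r)|\le1$, the function $\log|F|$ takes every value in $[0,\log A]$ there. Therefore $\log A\le2(D+1)^2\log(DK^2)$. The maximum principle completes the proof.
\end{proof}

\begin{lemma}\label{le:fibre}
(Interpolation with parameters) Let $F:[0,1]^m\times[0,1]\to[-1,1]$ have complexity at most $D$. There are $\poly(D)$ pairs of functions $0\le a_i\le b_i\le1$ on $[0,1]^m$, of complexity $\poly(D)$, with the following properties.
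\begin{enumerate}[label=(\roman*)]
\item For every $x$, the intervals $(a_i(x),b_i(x))$ are disjoint and cover all but finitely many points of $[0,1]$.
\item For every $L$, there are $\poly$ nodes $\tau_k\in(0,1)$ and functions $\phi_k$ such that, with $F_i(x,\tau)=F(x,a_i(x)+\tau(b_i(x)-a_i(x)))$,
\[
\Big|F_i(x,\tau)-\sum_kF_i(x,\tau_k)\phi_k(\tau)\Big|\le2^{-L}\qquad\text{for }\tau\in I_L=[2^{-L},1-2^{-L}].
\]
Each $\phi_k$ vanishes outside a subinterval of $I_L$. On that subinterval, it is a polynomial of degree $\poly$ with coefficients at most $2^{\poly}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $x$. Let $P_x(y,z)$ be the product of those polynomials defining the graph of $F$ that do not vanish identically once $x$ is fixed. Then $P_x(y,F(x,y))=0$, since otherwise the graph would contain a vertical segment.

Call $y_0\in\mathbb C$ \emph{regular} if, for some $\epsilon>0$ and all $|y-y_0|<\epsilon$, the complex roots of $P_x(y,\cdot)$ have modulus at most $1/\epsilon$ and distinct roots are at least $\epsilon$ apart. There are finitely many irregular points. Indeed, each is a zero of the leading coefficient of $P_x$ in $z$, or of the discriminant of its squarefree part.

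At a regular point the leading coefficient is nonzero. Otherwise, boundedness of the nearby roots would force all coefficients to vanish there. By Rouch\'e's theorem and separation, each root continues locally as a single root of the same multiplicity. This root is holomorphic by the residue formula.

Let $A_x\subset[0,1]$ consist of $0$, $1$, the discontinuities of $F(x,\cdot)$, and those real parts of irregular points that lie in $[0,1]$. This set is finite. The condition $P_x(y,z)=0$ is a union of at most $D$ conditions of complexity $\poly(D)$. By (F2), the set $A=\{(x,y):y\in A_x\}$ has complexity $\poly(D)$.

Close the family defining $A$ under $\partial/\partial y$. By (F1) and (F3), $A$ is a disjoint union of $\poly(D)$ sign cells, each the graph of a partially defined function $a_i$. Let $b_i(x)$ be the next point of $A_x$ after $a_i(x)$, or $1$ if $a_i(x)=1$. Put $a_i=b_i=0$ where $a_i$ was undefined. This proves (i).

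If $a_i(x)<b_i(x)$, the strip $a_i(x)<\operatorname{Re}y<b_i(x)$ is simply connected and consists of regular points. Over it, the roots form finitely many holomorphic branches with disjoint graphs. By continuity, $F(x,\cdot)$ follows one of them. Thus $F_i(x,\cdot)$ extends holomorphically to $0<\operatorname{Re}\tau<1$, and it satisfies an equation of degree at most $D^2$. If $a_i(x)=b_i(x)$, it is constant.

Partition $I_L$ using the graded mesh on $[2^{-L},1/2]$ and its mirror image. The discs of (F4), enlarged by the factor $3/2$, lie in the strip. Lemma~\ref{le:growth} bounds $F_i(x,\cdot)$ by $2^{\poly(D)}$ on the original discs. Now (ii) follows from (F4), where the $\phi_k$ are the Lagrange basis polynomials of the mesh intervals.
\end{proof}

\subsection{Approximation of integrals}
\begin{lemma}\label{le:int}
(Parametric integrals) Let $F:[0,1]^m\times[0,1]^d\to[-1,1]$ have complexity at most $D$, with $d\ge0$. There are a spline $S$ of size $\poly(D,L)$ and a set $E$ of complexity $\poly(D,L)$ and measure at most $2^{-L}$ such that
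\[
\Big|\int_{[0,1]^d}F(x,u)\,du-S(x)\Big|\le2^{-L}\qquad\text{for }x\in[0,1]^m\setminus E.
\]
\end{lemma}
\begin{proof}
\emph{The case $d=0$.} The set where $|F-S|>2^{-L}$ automatically has complexity $\poly$, so only its measure matters. We use induction on $m$, starting with constants.

For a function $F(x,y)$ of $m+1$ variables, apply Lemma~\ref{le:fibre} with a parameter $L'$. Let $v_i=1/(b_i-a_i)$ where $b_i-a_i\ge2^{-L'}$, and $v_i=0$ elsewhere. Outside a set of measure $\poly(D)2^{-L'}$, the function $F$ is within $2^{-L'}$ of
\begin{equation}\label{eq:sum}
\sum_{i,k}F_i(x,\tau_k)\,\phi_k\big((y-a_i(x))v_i(x)\big).
\end{equation}
Choose $L'=\poly$ so that both errors are at most $2^{-L-1}$.

Apply the induction hypothesis, with a parameter $L''$, to $F_i(\cdot,\tau_k)$, $a_i$ and $2^{-L'}v_i$. Substitute the resulting splines into \eqref{eq:sum}. The outcome is a spline of size $\poly(D,L'')$ if $L''\ge L'$. To see this, first merge the defining families, using (F1). On each resulting cell, the arguments of the $\phi_k$ are polynomials. Then adjoin their differences from the mesh endpoints to the family.

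Outside a set of $x$ of measure $\poly\cdot2^{-L''}$, each argument changes by at most $2^{L'+2-L''}$. If $v_i\ne0$, then $v_i\ge1$, so the argument crosses a mesh endpoint only on a set of $y$ of measure $\poly\cdot2^{L'-L''}$. If $v_i=0$ and $L''>2L'+2$, no endpoint is crossed. Elsewhere, \eqref{eq:sum} changes by at most $2^{\poly-L''}$. In this paragraph $\poly$ does not depend on $L''$, so a choice $L''=\poly$ completes the induction.

\emph{The case $d\ge1$.} Integrating the estimate of Lemma~\ref{le:fibre} gives, for every $x$,
\[
\Big|\int_0^1F(x,y)\,dy-\sum_{i,k}(b_i(x)-a_i(x))F_i(x,\tau_k)\int_0^1\phi_k\Big|\le3\cdot2^{-L'}.
\]
Repeat this $d$ times, increasing the accuracy parameter polynomially each time. The integral is then uniformly within $2^{-L-1}$ of a linear combination of $\poly$ functions. These have complexity $\poly$ and values in $[-1,1]$, and the coefficients are at most $2^{\poly}$. Apply the case $d=0$ to each function with a sufficiently large polynomial accuracy parameter. Add the splines and take the union of the exceptional sets.
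\end{proof}

By rescaling, the lemma also applies when the values of $F$ and the sides of the boxes are bounded by $2^{\poly}$.

\section{Technical details of the optimal control}
From now on, the exponents in $\poly$ may depend on the investment problem.

\subsection{Semialgebraic approximation of $Q_j$}
\begin{lemma}\label{le:market}
(Approximation of returns) Let $Y$ be as in Assumption~\ref{as:market}. For some fixed $d$ and every $L$, there are maps $\Xi:[0,1]^d\to\R^{N_a}$ and $\nu:[0,1]^d\to\R$ of complexity $\poly(L)$, with $|\nu|\le\poly(L)$, such that
\[
\Big|\E\varphi(Y)-\int\varphi(\Xi(u))\nu(u)\,du\Big|\le2^{-L}
\]
for all $1$-Lipschitz $\varphi$ with $|\varphi|\le1$.
\end{lemma}
\begin{proof}
For type (b), take $\nu=1$. For type (a), let $J'$ be $J$ clipped to $[-K,K]^{N_a}$, with $K=CL$. We have $\mathbb P(J_i>K)\le Ce^{-K}$, since $\E e^{J_i}<\infty$. Clipping from below changes the $i$th return by at most $e^{G_i-K}$. So replacing $J$ by $J'$ changes $\E\varphi(Y)$ by at most $Ce^{-K}$.

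The vector $G+J'$ leaves the cube $[-2K,2K]^{N_a}$ with probability at most $Ce^{-cK^2}$. Its density is a Gaussian mixture, hence entire and bounded by $Ce^{C|v|^2}$ at $u+iv$. By Cauchy's estimate on complex lines through the origin, its Taylor polynomial of degree $k$ has error at most $Ce^{CK^2}2^{-k}$ on the cube. The same holds for the componentwise exponential. Take $k=C'K^2$ with $C'$ large, and rescale the cube to $[0,1]^{N_a}$.
\end{proof}

\begin{lemma}\label{le:Q}
(Complexity of $Q_j$) Under Assumptions~\ref{as:market} and~\ref{as:obj}, for every $j<N$ and $L$, the function $Q_j$ is uniformly within $2^{-L}$ of a continuous function of complexity $\poly(L)$ on $\mathcal K=[-2^L,2^L]^{2+N_a}$.
\end{lemma}
\begin{proof}
Suppose that, for every $L$, the function $U_{j+1}$ has such an approximation on $[-2^L,2^L]^2$. This is true for $U_N=\ell_N$. We derive the claim for $Q_j$. Minimizing over $\cZ$ and adding $\ell_j$ then gives the hypothesis for $U_j$, by (F2).

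For $z=(x,p)\in\mathcal K$, we have $|U_{j+1}(\Gamma_j(z,y))|\le2^{CL}(1+|y|^2)$. Since $q>2$, clipping the coordinates of $y$ at $\pm2^{C'L}$ changes the expectation by at most $2^{-L}$ when $C'$ is large. The clipped integrand is bounded and Lipschitz in $y$, with constants $2^{O(L)}$.

Apply Lemma~\ref{le:market}, and then replace $U_{j+1}$ by its approximation, both with parameters $O(L)$. This shows that $Q_j(z)$ is uniformly within $3\cdot2^{-L}$ of an integral $\int F(z,u)\,du$, where $F$ has complexity $\poly(L)$ and $|F|\le2^{O(L)}$.

On $\mathcal K$, the function $Q_j$ has a Lipschitz constant $1\le A\le2^{CL}$. Lemma~\ref{le:int} provides $S$ and $E$ of complexity $\poly(L)$ with $|Q_j-S|\le4\cdot2^{-L}$ on $\mathcal K\setminus E$. We can make the measure of $E$ so small that every point of $\mathcal K$ is within $2^{-L}/A$ of $\mathcal K\setminus E$. Define
\[
\tilde Q(z)=\inf_{z'\in\mathcal K\setminus E}\big(S(z')+A|z-z'|\big).
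\]
This function is Lipschitz, has complexity $\poly(L)$ by (F2), and satisfies $|\tilde Q-Q_j|\le6\cdot2^{-L}$. Replace $L$ by $L+3$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:lip}}\label{ap:lip}
Under Assumption~\ref{as:convex}, the half-plane $\mathcal H=\{w\ge0\}$ is invariant under the dynamics. We claim that each $U_j$ is convex on $\mathcal H$, with a Lipschitz gradient. The CD and CS costs have these properties, so the claim holds for $j=N$. Assume it for $j+1$. Then
\[
V_j(x)=\min_{u\in w\cZ}\E\,U_{j+1}\big(u\cdot Y_{j+1}+c_{j+1},\ \hat w\,\hat p\cdot Y_{j+1}+c_{j+1}\big)
\]
is convex, because $\{(w,u):w\ge0,\ u\in w\cZ\}$ is convex.

The functions $Q_j(\cdot,p)$, $p\in\cZ$, have uniformly Lipschitz gradients on $\mathcal H$. Thus $V_j-C|x|^2$ is a minimum of concave functions, and is concave. The distributional Hessian of $V_j$ therefore lies between $0$ and $2CI$. So $V_j$ has a Lipschitz gradient, which extends to the boundary. This proves the claim.

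Next, for $x\in\cX_R\cap\mathcal H$, the function $p\mapsto Q_j(x,p)-\lambda w^2|p|^2$ is convex on $\cZ$ for some $\lambda>0$. Since $U_{j+1}-\ell_{j+1}$ is convex, it suffices to examine the contribution of $\ell_{j+1}$.
\begin{itemize}
\item For CD, it is quadratic in $p$, with quadratic form $w^2\E(v\cdot Y_{j+1})^2$.
\item For CS, we have $c_{j+1}(e^{\beta t_{j+1}}-1)>0$. So there is $y_0>0$ such that $|Y_{j+1}|\le y_0$ produces a shortfall for all these $x$ and all $p\in\cZ$. This event contributes the form $w^2\E[(v\cdot Y_{j+1})^2;\,|Y_{j+1}|\le y_0]$, whose expectation factor is positive definite for type (a). The complementary event contributes a convex function.
\end{itemize}
Uniqueness and the first inequality follow.

Finally, let $G(x,p)=\E[\partial_wU_{j+1}(\Gamma_j(x,p,Y_{j+1}))Y_{j+1}]$, so that $wG$ is the gradient of $Q_j$ along $\cZ$. The map $G$ is Lipschitz in $x$, uniformly in $p$. Put $p=p_j^*(x)$ and $p'=p_j^*(x')$. Strong convexity and the two first-order optimality conditions give
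\[
2\lambda w|p'-p|^2\le\big(G(x,p')-G(x,p)\big)\cdot(p'-p)\le\big(G(x,p')-G(x',p')\big)\cdot(p'-p).
\]
The right side is at most $C|x-x'||p'-p|$. \qed

\section{Technical details of the LFNN rates}

\subsection{Shallow networks from backprojection}
Geometrically spaced scales, as in the next lemma, go back to \citet{Ne}.

\begin{lemma}\label{le:sign}
(One-dimensional singularities) For an integer $k\ge1$, the function $s^k\sgn s$ is within $2^{-L}$ on $[-4,4]$ of a shallow network with $\poly(k,L)$ nodes and parameters at most $2^{\poly(k,L)}$.
\end{lemma}
\begin{proof}
The Fourier formula for the logistic density is $\sigma'(z)=\int_0^\infty\omega\cos(\omega z)/\sinh(\pi\omega)\,d\omega$. It shows that $\sigma^{(2k)}$ is odd and that
\[
\kappa:=\int_0^\infty\sigma^{(2k)}(z)\frac{dz}z=\pm\frac\pi2\int_0^\infty\frac{\omega^{2k}}{\sinh\pi\omega}\,d\omega.
\]
In particular, $|\kappa|$ is bounded below uniformly in $k$, and
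\[
s^k\sgn s=\frac1\kappa\int_0^\infty s^k\sigma^{(2k)}(\lambda s)\,\frac{d\lambda}\lambda.
\]
The sigmoid is bounded on $\{|\operatorname{Im}z|\le2+|\operatorname{Re}z|\}$, and $\sigma(z)=e^z\sigma(-z)=1-\sigma(-z)$. Cauchy's estimate gives
\[
|\sigma^{(i)}(z)|\le C\,i!\,e^{-|\operatorname{Re}z|}\qquad\text{for }i\ge1,\ |\operatorname{Im}z|\le|\operatorname{Re}z|.
\]
For $|s|\le4$, it follows that $|s^k\sigma^{(2k)}(\lambda s)|\le2^{\poly}\min(\lambda,1/\lambda)$. We may therefore restrict the integral to $[2^{-K},2^K]$ with $K=\poly$.

Apply (F4) in $\lambda$ on the graded mesh, and integrate the interpolants. This replaces the integral by $\poly$ terms $s^k\sigma^{(2k)}(\lambda_is)$. Their coefficients are at most $2^{\poly}$ and do not depend on $s$. Each term equals $\partial_\lambda^k\partial_b^k\sigma(\lambda s+b)$ at $(\lambda,b)=(\lambda_i,0)$. A finite difference with step $\epsilon$ approximates it by $(k+1)^2$ sigmoids, with error at most $2^{\poly}\epsilon$. Take $\epsilon=2^{-\poly}$.
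\end{proof}

\begin{lemma}\label{le:ridge}
(Resolution $h$ with about $1/h$ nodes) Let $F:\R^2\to[-1,1]$ have complexity at most $D$ and vanish outside the unit disc. Let $h\in[2^{-L},1]$ be a power of two, and let $K_h$ be the centred Gaussian density with covariance $h^2I$. On the unit disc, $F*K_h$ is within $2^{-L}$ of a shallow network with $\poly(D,L)/h$ nodes and parameters at most $2^{\poly(D,L)}$.
\end{lemma}
\begin{proof}
\emph{Directions.} Let $\mathbf e_\vartheta=(\cos\vartheta,\sin\vartheta)$. Fourier inversion in polar coordinates gives
\[
K_h(z)=\frac1{2\pi h^2}\int_0^{2\pi}\Psi(z\cdot\mathbf e_\vartheta/h)\,d\vartheta,\qquad \Psi(s)=\frac1{2\pi}\int_0^\infty\tau e^{-\tau^2/2}\cos(\tau s)\,d\tau.
\]
The function $\Psi$ is entire, and it is bounded on $|\operatorname{Im}s|\le3$. If $|z|\le2$ and $|\operatorname{Im}\vartheta|\le h$, then $|\operatorname{Im}(z\cdot\mathbf e_\vartheta)|\le2\sinh h\le3h$. The $i$th Fourier coefficient of the angular integrand is therefore at most $Ce^{-|i|h}$.

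Average over $m=\lceil CL/h\rceil$ equally spaced angles. With error at most $2^{-L-1}$ on the unit disc, this gives
\begin{equation}\label{eq:fbp}
(F*K_h)(x)\approx\frac1{mh^2}\sum_\vartheta(\mathcal R_\vartheta*\Psi_h)(x\cdot\mathbf e_\vartheta),
\end{equation}
where $\Psi_h(s)=\Psi(s/h)$ and $\mathcal R_\vartheta(s)=\int F(s\mathbf e_\vartheta+u\mathbf e_\vartheta^\perp)\,du$. It remains to approximate each profile $\mathcal R_\vartheta*\Psi_h$ on $[-1,1]$ within $2^{-3L-1}$, using $\poly$ nodes.

\emph{Profiles.} Let $\epsilon=2^{-L'}$, with $L'=\poly$ sufficiently large. Approximate $\mathcal R_\vartheta$ by Lemma~\ref{le:int}, with accuracy $\epsilon$. Set the spline to zero outside $[-1,1]$, on the exceptional set, and on all remaining intervals shorter than $\epsilon$. The result $\tilde{\mathcal R}$ is bounded by $3$, and $\|\mathcal R_\vartheta-\tilde{\mathcal R}\|_1\le\poly(D,L')\epsilon$. Its polynomial pieces are bounded on intervals of length at least $\epsilon$, so their coefficients are at most $2^{\poly}$.

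The even function $\Psi$ is also bounded on $|\arg s|\le\pi/8$. To see this, split the cosine into $e^{\pm i\tau s}$ and rotate the respective contours by $\pm\pi/8$. Apply (F4) on $[-h,h]$, on the graded mesh of $[h,2]$, and on its reflection. We obtain a spline $\tilde\Psi$ that is within $\epsilon$ of $\Psi_h$ on $[-2,2]$ and vanishes elsewhere. It has size $\poly$ and coefficients at most $2^{\poly}$.

On $[-1,1]$, the profile is within $\poly(D,L')\epsilon$ of $\tilde{\mathcal R}*\tilde\Psi$. Almost everywhere, each factor is a combination of $\poly$ truncated powers $(s-b)_+^k$, where $k=0$ means a step function. Moreover,
\[
(\cdot-b)_+^k*(\cdot-b')_+^{k'}=\frac{k!\,k'!}{(k+k'+1)!}\,(\cdot-b-b')_+^{k+k'+1}.
\]
Hence $(\tilde{\mathcal R}*\tilde\Psi)(s)=\sum_i\gamma_i(s-b_i)_+^{k_i}$, with $\poly$ terms, $1\le k_i\le\poly$, $|b_i|\le3$ and $|\gamma_i|\le2^{\poly}$. This function vanishes for large $s$, so $\sum_i\gamma_i(s-b_i)^{k_i}$ is the zero polynomial. The function therefore equals
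\[
\frac12\sum_i\gamma_i(s-b_i)^{k_i}\sgn(s-b_i).
\]
Apply Lemma~\ref{le:sign} to each term, with accuracy $2^{-\poly}$, and insert the result in \eqref{eq:fbp}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:general}}\label{ap:general}
We allow $1\le R\le n$, with constants independent of $R$ in Steps 1--3. This is needed for Corollary~\ref{co:gap}. Put $\eta=\eta_n$ and $L=\lceil\log_2(2/\eta)\rceil$, and take $n$ large.

\emph{Step 1: one date.} Let $\pi_j(x)$, for $x\in\cX_{3R}$, be the lexicographically least minimizer over $\cZ$ of the function in Lemma~\ref{le:Q}. Then $\pi_j$ has complexity $\poly(L)$, and $\rho_j(x,\pi_j(x))\le\eta$.

By (F4) on the graded mesh, the logarithm is within $\eta$ of a spline of size $\poly(L)$ on $[\eta,p_{\max}+1]$. So $\Lambda_\eta\circ\pi_j$ is within $C\eta$ of a map of complexity $\poly(L)$ that is bounded by $CL$. Extend this map by zero, divide the state by $5R$, and apply Lemma~\ref{le:ridge} to each suitably scaled coordinate. Choose $h=\poly(L)/n$ so that the resulting network $o_j$ has at most $n/(2N)$ nodes. Its parameters are at most $2^{\poly(L)}$.

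In the original coordinates, the Gaussian has mass $e^{-L^2/2}$ outside the disc of radius
\[
r=5RhL=R\,\poly(L)/n\le R.
\]
For $x\in\cX_{2R}$, the vector $o_j(x)$ is thus within $C\eta$ of the convex hull of $\{\Lambda_\eta(\pi_j(x')):|x'-x|\le r\}$. Lemma~\ref{le:logit} yields
\begin{equation}\label{eq:core}
|\psi(o_j(x))-\pi_j(x)|\le C\osc_j(x)+C\eta,\qquad \osc_j(x):=\sup_{|x'-x|\le r}|\pi_j(x')-\pi_j(x)|.
\end{equation}

\emph{Step 2: mean oscillation.} We use the following case of the theorem of \citet{Wo}. The $r$-neighbourhood of the zero set of a nonzero bivariate polynomial of degree $d$ meets a square of side $s\ge r$ in area at most $Cd^2sr$.

Fix a coordinate of $\pi_j$ and a level. The corresponding superlevel set has complexity $\poly(L)$. If the disc of radius $r$ about $x$ meets both this set and its complement, it meets the zero set of the product of the nonzero defining polynomials. Integrating over the bounded range of levels gives
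\begin{equation}\label{eq:osc}
\int_{\mathcal S}\osc_j(x)\,dx\le\poly(L)\,sr
\end{equation}
for every square $\mathcal S\subset\cX_{2R}$ of side $s\ge r$.

\emph{Step 3: one network for all dates.} Let $\Delta=\min_j(t_{j+1}-t_j)$. Replace each node $\sigma(v\cdot x+b)$ of $o_j$ by
\[
\sigma\big(v\cdot x+b+\alpha(t-t_j)\big)-\sigma\big(\alpha(t-t_j-\Delta/2)\big),
\]
and add the $N$ networks. The sum has at most $n$ nodes. At $t=t_i$, the displayed difference is within $2e^{|v\cdot x+b|-\alpha\Delta/2}$ of $\mathbf 1_{i=j}\,\sigma(v\cdot x+b)$. For some $\alpha=2^{\poly(L)}$, the sum is therefore within $\eta$ of $o_j$ on $\{t_j\}\times\cX_{2R}$, for every $j$.

\emph{Step 4: conclusion.} Fix $R$, and choose $a$ large enough to absorb all the polynomials in $L$ above. For $w<0$, the LFNN is exact. For $w\ge0$, both $\osc_j(x)$ and $|\pi_j(x)-p_j^*(x)|$ are at most $\Omega_j(x;r_n,\eta_n)$, so \eqref{eq:core} gives (i). By \eqref{eq:lip} and \eqref{eq:core}, the regret on $\cX_R$ is at most $C(\osc_j+\eta)$. Then \eqref{eq:osc} gives (ii). \qed

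\subsection{Proof of Corollary~\ref{co:gap}}\label{ap:gap}
Take $R=n^{1/(2q-3)}$ in Steps 1 and 2, so that $r\le1$ for large $n$. Consider the strategy that uses $\psi(o_j(x+z_j))$ at date $t_j$ when solvent, with shifts $z_j\in[0,\sqrt r]^2$. By \eqref{eq:lip} and \eqref{eq:core}, its regret at $x\in\cX_R$ is at most
\[
C(1+|x|^2)\big(\sqrt r+\osc_j(x+z_j)+\eta\big).
\]
For each such $x$, \eqref{eq:osc} shows that the average of $\osc_j(x+z_j)$ over $z_j$ is at most $\poly(L)\sqrt r$.

The law of $X_j$ depends only on the earlier shifts. By Fubini's theorem, we can choose $z_0,z_1,\dots$ successively so that each expected regret on $\{X_j\in\cX_R\}$ is at most $\poly(L)\sqrt r$. The complementary event contributes at most $C\,\E[1+|X_j|^2;\,|X_j|>R]\le CR^{2-q}$. By \eqref{eq:tel}, the loss is at most
\[
\poly(L)\big(\sqrt{R/n}+R^{2-q}\big)=\poly(L)\,n^{-(q-2)/(2q-3)}.
\]
The shifts change only biases. Merge the shifted networks as in Step 3, and let $\alpha\to\infty$. At each date the merged network converges locally uniformly. Since $\Gamma_j$ is continuous, the wealth paths converge almost surely. They are dominated by $C\prod_j(1+|Y_j|)$, which is square integrable. Hence the objective values converge as well. \qed

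\section{Proof of Theorem~\ref{th:lower}}\label{ap:lower}
\emph{Step 1: the optimal long exposure.} Put $u=w(p_1,p_2)$. Up to a term independent of $u$, we have $Q_{N-1}=u^\top Mu-2\xi(x)\cdot u$. Let $m(\xi)$ be the sum of the coordinates of the minimizer over $u\ge0$. The function $m$ is continuous and positively homogeneous, and it is positive when $\max(\xi_1,\xi_2)>0$. Since $M_{12}\ge0$, the optimality conditions give
\[
m=\xi_1/M_{11}\quad\text{if }\xi_2\le0\le\xi_1,\qquad m=\xi_2/M_{22}\quad\text{if }\xi_1\le0\le\xi_2.
\]
Near $x^\circ$ the leverage cap is inactive, so $l(p^*_{N-1})=m/w$. The LFNN has long exposure $p_{\max}\sigma(o)$, where $o$ now denotes its last output at $t_{N-1}$. Where $m>0$, the exact value of this output would be
\[
o^*=\log m-\log(p_{\max}w-m).
\]

\emph{Step 2: lines transverse to all nodes.} Use $\xi$ as the coordinate of the state. Then $o=\sum_{i=1}^n\varphi_i(v_i\cdot\xi)$, with continuous $\varphi_i$ and $|\varphi_i|\le B$. Choose $\gamma\in[1,2]$ at distance at least $1/(4n)$ from all the ratios $v_{i1}/v_{i2}$ with $v_{i2}\ne0$. Introduce coordinates
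\[
\xi=(s+\tau,\ s-\gamma\tau).
\]
Each node is then a function of $\tau+\mu_is$, with $|\mu_i|\le13n$. Indeed, $\mu_i=(v_{i1}+v_{i2})/(v_{i1}-\gamma v_{i2})$ if $v_i\ne0$, and we take $\mu_i=0$ otherwise. All constants below are uniform in $\gamma$.

Fix $\tau_0>0$ so small that the region $0\le s\le\tau_0$, $|\tau|\le3\tau_0$ lies in $\mathcal N$, with $w$ bounded below and $m\le p_{\max}w/2$. By homogeneity, $m\ge c(s+|\tau|)$ there.

Let $k=\lceil C_0\log(nB)\rceil$, with $C_0$ to be chosen. We use a standard Ehrenpreis cutoff: $\chi$ is the convolution of $\mathbf 1_{[-2\tau_0,2\tau_0]}$ with $k$ uniform densities on $[-\tau_0/k,\tau_0/k]$. Then $0\le\chi\le1$, $\chi=1$ on $[-\tau_0,\tau_0]$, and $\chi=0$ outside $[-3\tau_0,3\tau_0]$. Also $\|\chi^{(k)}\|_1\le4\tau_0(k/\tau_0)^k$. Define
\[
F(s)=\int o(s,\tau)\chi(\tau)\,d\tau,\qquad\Phi(s)=\int o^*(s,\tau)\chi(\tau)\,d\tau.
\]

\emph{Step 3: $\Phi$ is singular at zero.} For $0<s\le\tau_0$, split the integral at $-\tau_0$, $-s$, $s/\gamma$ and $\tau_0$. The part $|\tau|\ge\tau_0$ has a bounded second derivative in $s$. So does the integral of $\log(p_{\max}w-m)$ over each of the other three pieces. For the middle piece, this is seen by substituting $\tau=s\tau'$.

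Now consider $\log m$. On $[s/\gamma,\tau_0]$ we have $m=(s+\tau)/M_{11}$, and on $[-\tau_0,-s]$ we have $m=(s-\gamma\tau)/M_{22}$. Each piece contributes $-(1+1/\gamma)s\log s$, plus a function with bounded second derivative. By homogeneity, the middle piece contributes $(1+1/\gamma)s\log s$, plus a linear function. Thus $\Phi''(s)=-(1+1/\gamma)/s+O(1)$. For some fixed $s_1\in(0,\tau_0]$,
\begin{equation}\label{eq:phi}
1/s\le-\Phi''(s)\le3/s\qquad\text{for }0<s\le s_1.
\end{equation}

\emph{Step 4: $F$ is nearly polynomial on the scale $1/n$.} In the integral of the $i$th node, substitute $\tau'=\tau+\mu_is$. All derivatives in $s$ then fall on $\chi$, so
\[
|F^{(k)}|\le4\tau_0\,nB\,(13nk/\tau_0)^k.
\]
Put $H=\min(s_1,\tau_0/(26e))/n$ and $d=H/(640k^4)$. Since $k!\ge(k/e)^k$, the Taylor polynomial $P$ of $F$ at zero, of degree $k-1$, satisfies
\[
|F-P|\le4\tau_0\,nB\,2^{-k}\le d/60\qquad\text{on }[0,H],
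\]
provided that the constant $C_0$ is large enough.

\emph{Step 5: contradiction.} Suppose that the uniform error on $\mathcal N$ is at most $\delta=c_0/(nk^5)$. For $s\ge C\delta$, inverting the sigmoid gives $|o-o^*|\le C\delta/(s+|\tau|)$ in our region. Integration gives $|F-\Phi|\le C\delta\log(1/\delta)$. Since $\log(1/\delta)\le Ck+\log(1/c_0)$, a sufficiently small constant $c_0$ ensures that $d\ge C\delta$ and
\[
|P-\Phi|\le d/30\qquad\text{on }[d,H].
\]
Let $A$ be the tangent line of $\Phi$ at $H$. By \eqref{eq:phi}, $|\Phi-A|\le3H$ on $(0,H]$. Hence $|P-A|\le4H$ on $[d,H]$, an interval of length at least $H/2$.

Markov's inequality states that differentiation multiplies the supremum of a polynomial of degree at most $k$ on an interval $I$ by at most $2k^2/|I|$. Applying it twice gives $|P''|\le64k^4/H$ on $[d,H]$. Therefore
\[
|\Phi(d)-2\Phi(2d)+\Phi(3d)|\le\frac{64k^4d^2}H+\frac{4d}{30}=\frac{7d}{30}.
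\]
By \eqref{eq:phi}, the left side is at least $d^2/(3d)=d/3$. This contradiction shows that the error exceeds $c_0/(nk^5)$. \qed

\end{document}
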